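\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathscr X}
\newcommand{\J}{\mathscr J}
\newcommand{\K}{\mathcal K}
\newcommand{\Lin}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Necessary and sufficient conditions for metric subregularity\\ of monotone systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
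We characterize metric subregularity of monotone systems at solutions that need not be isolated. First we consider an arbitrary maximal monotone map. At a relative interior point of its solution set, it is metrically subregular if and only if the kernel of its graphical derivative is parallel to that set. Moreover, subregularity holds either at all such points or at no solution at all. Then we give a necessary and sufficient condition at every solution of a smooth monotone complementarity system over a symmetric cone, with no constraint qualification, strict complementarity or uniqueness. For the nonnegative orthant and analytic data, the condition says that the linearized cone and the solution set have the same dimension, and for polynomial data it can be tested in polynomial time. For the semidefinite cone it also involves the relative rates at which eigenvalues vanish along the solution set, and an example shows that these rates cannot be ignored. Finally we determine exactly when the Karush-Kuhn-Tucker system of a convex program has an error bound, critical multipliers included.
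\end{abstract}

\section{Introduction}

This paper is concerned with error bounds for monotone inclusions $0\in G(x)$ and, in particular, for the cone complementarity system
\[
\mbox{(CS)}\qquad H(x)=0,\qquad \K\ni\Phi(x)\perp\Psi(x)\in\K .
\]
Here $x$ ranges over a finite-dimensional Hilbert space $\X=\X_0\times\J$, the map $\Phi$ is the projection onto the second factor, and $F:=(H,\Psi):\X\to\X$ is continuously differentiable. The cone $\K\subseteq\J$ is symmetric, for instance a product of nonnegative orthants, second-order cones and semidefinite cones. Unless stated otherwise we assume that (CS) is \emph{monotone}, meaning that $F$ is monotone on $C:=\X_0\times\K$. The Karush-Kuhn-Tucker (KKT) systems of smooth convex programs, convex-concave saddle problems and monotone variational inequalities are of this type.

Put $\Omega:=\{(a,b)\mid \K\ni a\perp b\in\K\}$, $P:=(H,\Phi,\Psi)$ and $\Lambda:=\{0\}\times\Omega$. Then (CS) reads $P(x)\in\Lambda$. Let $S$ be its solution set. The system is \emph{metrically subregular}, or has an \emph{error bound}, at $\bar x\in S$ if for some $\kappa>0$
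\begin{equation}\label{EB}
d(x,S)\le\kappa\, r(x)\quad\mbox{for all $x$ near $\bar x$},\qquad\mbox{where } r(x):=d(P(x),\Lambda).
\end{equation}
This is the standard hypothesis in the linear convergence theory of proximal and splitting methods \cite{Lev,DLY}, and a central one for Newton-type methods at nonisolated solutions \cite{FFH}. It implies the \emph{Abadie condition}
\begin{equation}\label{Abadie}
T_S(\bar x)=\Lin(\bar x):=\{u\mid \nabla P(\bar x)u\in T_\Lambda(P(\bar x))\},
\end{equation}
where $T$ denotes the tangent cone and $\Lin(\bar x)$ is the linearized cone. At an isolated solution the converse is true by the Levy-Rockafellar criterion \cite[Theorem 4C.1]{DR}. At nonisolated solutions it is false in general, and the general characterizations, such as those by slopes \cite{Kr}, require information at points outside $S$.

Much work has therefore gone into sufficient conditions. The classical ones are polyhedrality \cite{Rob81} and the Mordukhovich criterion \cite[Theorem 9.40]{RW}. The latter was weakened to the directional first- and second-order sufficient conditions FOSCMS and SOSCMS \cite{Gf,GK}. Bai, Ye and Zhang \cite{BYZ} added sequential conditions and obtained directional quasi-/pseudo-normality, together with a still weaker condition called WSCMS; see also \cite{BCH}. They observed that for KKT systems their conditions are compatible with critical multipliers. This case is outside the theory of Izmailov and Solodov \cite{IS} and its conic extensions \cite{LP,ZD}, where noncriticality is related to a stronger estimate that bounds $\|x-\bar x\|$. The observation raises the question of exactly when a complementarity or KKT system has an error bound.

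For monotone problems, error bounds are known under strong monotonicity, polyhedrality or a composite structure \cite{Pang,LT,ZS}. For linear conic programs, Ding, Lu and Yang \cite{DLY} recently proved subregularity at strictly complementary solutions, following the work \cite{KJY} on semidefinite programs. They also showed that subregularity is equivalent to uniform quadratic growth of augmented Lagrangians. Li and Li \cite{LL} relate it to primal and dual error bounds for convex composite problems. For convex subdifferentials it is equivalent to quadratic growth \cite{AG}, which Bonnans and Ioffe \cite{BoI} studied through second-order conditions for convex programs with multiple solutions. Closest to our aim are two converses to (\ref{Abadie}). W.~Li \cite{Li} proved that for differentiable convex inequalities the Abadie condition at all nearby solutions is equivalent to the error bound. For smooth equations, the error bound is equivalent to the Abadie condition together with Clarke regularity of the solution set \cite{IKS}; see also \cite{BI}, and \cite{FIJ} for constrained equations.

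Our purpose is to answer the question for all monotone systems (CS). In this case $S$ is convex. Write $V:=\spn(S-S)$. The main results are as follows.
\begin{itemize}
\item For \emph{every} maximal monotone map, the Levy-Rockafellar criterion extends to the relative interior of $S$, with $\{0\}$ replaced by $V$ and with an exact formula for the modulus. Subregularity at one solution implies subregularity on the whole relative interior (Theorem \ref{thmA}).
\item At \emph{every} solution of (CS), subregularity is characterized by an explicit limit of linearized cones being contained in $V$, together with a saturation condition that is automatic for analytic data (Theorem \ref{thmB}). The limit is needed: an affine monotone semidefinite system can satisfy (\ref{Abadie}) at all solutions and fail to be subregular (Example \ref{exSDP}).
\item If $\K=\R^m_+$ and $F$ is analytic, then
\[
\mbox{(CS) is metrically subregular at }\bar x\quad\Longleftrightarrow\quad\dim\Lin(\bar x)=\dim S .
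\]
For polynomial $F$ this can be decided in polynomial time without knowing $S$ (Corollary \ref{corNCP}). Without monotonicity the same problem is coNP-hard.
\end{itemize}
To our knowledge these characterizations are new, even for monotone nonlinear complementarity problems. We make no claim about relative boundary points for general maximal monotone maps, beyond a H\"older estimate.

Section 2 contains the preliminaries. Section 3 treats maximal monotone maps, and Section 4 treats (CS). In Section 5 the results are specialized to nonlinear complementarity problems and to KKT systems.

\section{Preliminaries and preliminary results}

We write $\ri A$ and $\aff A$ for the relative interior and the affine hull of a convex set $A$, and $\Pi_A$ for the projection onto $A$. The tangent cone $T_A(a)$ to any set $A$ consists of the limits of $(a^k-a)/t_k$ with $a^k\in A$ and $t_k\downarrow0$. For $G:\X\rightrightarrows\X$ and $0\in G(\bar x)$, the graphical derivative $DG(\bar x|0)$ is the map whose graph is the tangent cone to the graph of $G$ at $(\bar x,0)$. We call $G$ metrically subregular at $\bar x$ if
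\[
d(x,G^{-1}(0))\le\kappa\,d(0,G(x))\quad\mbox{for all $x$ near $\bar x$}
\]
for some $\kappa>0$. The infimum of such $\kappa$ is the modulus.

If $G$ is maximal monotone, then $G^{-1}(0)$ is closed and convex, and $I+\lambda G$ is surjective for every $\lambda>0$ by Minty's theorem. The sum of $F$ and the normal cone map of $C$, namely
\begin{equation}\label{GF}
G(x)=\{F(x)-(0,b)\mid(\Phi(x),b)\in\Omega\},
\end{equation}
is maximal monotone, and its zero set is $S$. For these facts see \cite[Chapter 12]{RW}.

\begin{lemma}\label{lemres}
Let $G$ be given by (\ref{GF}) and let $\bar x\in S$.
\begin{itemize}
\item[(i)] We have $r(x)\le d(0,G(x))$. There is $c>0$ such that each $x$ near $\bar x$ admits a point $x^+$ with $\|x^+-x\|\le r(x)$ and $d(0,G(x^+))\le c\,r(x)$. Consequently (CS) and $G$ are metrically subregular at the same points, and $\Lin(\bar x)=DG(\bar x|0)^{-1}(0)$.
\item[(ii)] If (\ref{EB}) holds, then $d(u,T_S(\bar x))\le\kappa\,d(\nabla P(\bar x)u,T_\Lambda(P(\bar x)))$ for all $u$.
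\end{itemize}
\end{lemma}
\begin{proof}
(i) The first inequality is clear from (\ref{GF}). Let $(0,a,b)$ be a point of $\Lambda$ nearest to $P(x)$, and obtain $x^+$ from $x$ by replacing its second component by $a$. Then $F(x^+)-(0,b)$ belongs to $G(x^+)$ and has norm $O(r(x))$, since $F$ is locally Lipschitz. The equivalence of the two error bounds follows. It also follows that both cones consist of those $u$ with $\liminf_{t\downarrow0}r(\bar x+tu)/t=0$.

(ii) If $w\in T_\Lambda(P(\bar x))$, then $r(\bar x+t_ku)\le t_k\|\nabla P(\bar x)u-w\|+o(t_k)$ for some $t_k\downarrow0$. On the other hand $d(\bar x+t_ku,S)\ge t_k\,d(u,T_S(\bar x))$, because $S\subseteq\bar x+T_S(\bar x)$.
\end{proof}

Next we recall some facts from \cite{FK}. The cone $\K$ is the cone of squares of a Euclidean Jordan algebra $(\J,\circ)$ with $\ip{a\circ b}{c}=\ip{a}{b\circ c}$. A Jordan frame $e_1,\dots,e_m$ determines the orthogonal Peirce decomposition $p=\sum_{i\le j}p_{ij}$ of each $p\in\J$, and we set $p_{ji}:=p_{ij}$. For index sets $I,J$ that are equal or disjoint, $p_{IJ}$ is the sum of the distinct components $p_{ij}$ with $i\in I$, $j\in J$. It depends on the frame only through $e_I:=\sum_{i\in I}e_i$ and $e_J$. Put $\J_I:=\{p\mid p=p_{II}\}$ and $\K_I:=\K\cap\J_I$.

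For symmetric matrices, $a\circ b=(ab+ba)/2$, a frame corresponds to an orthonormal basis, and $p_{ij}$, $p_{IJ}$ correspond to entries and blocks. For $\K=\R^m_+$ all $p_{ij}$ with $i\ne j$ vanish. In general the following hold.
\begin{itemize}
\item[(J1)] If $a=\sum\alpha_ie_i$, then $(a\circ p)_{ij}=\frac12(\alpha_i+\alpha_j)p_{ij}$. The set of frames is compact, and $p_{ij}$ depends continuously on $p$ and the frame.
\item[(J2)] If $p\in\K$, then $p_{II}\in\K$ and $\|p_{ij}\|^2\le2\|p_{ii}\|\,\|p_{jj}\|$.
\item[(J3)] $\K_I$ is a face of $\K$ and is self-dual in $\J_I$. An element $\sum\alpha_i'e_i'$ of $\K$, written in any frame, lies in $\ri\K_I$ if and only if $\sum_{\alpha_i'>0}e_i'=e_I$.
\item[(J4)] If $(a,b)\in\Omega$, then $a\circ b=0$, and there is a frame with $a=\sum\alpha_ie_i$, $b=\sum\beta_ie_i$, $\alpha_i,\beta_i\ge0$ and $\alpha_i\beta_i=0$.
\end{itemize}
We call a frame as in (J4) a frame of $(a,b)$, and associate with it the partition
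\[
B:=\{i\mid\alpha_i>0\},\qquad N:=\{i\mid\beta_i>0\},\qquad Z:=\{i\mid\alpha_i=\beta_i=0\}.
\]
The next lemma is a form of the known formula for the directional derivative of $\Pi_\K$; see \cite[Proposition 2.1]{ZD} for matrices. We give the proof because part of it is used again.

\begin{lemma}\label{lemtan}
For $(a,b)\in\Omega$, one has $(p,q)\in T_\Omega(a,b)$ if and only if
\begin{gather}
p_{NN}=p_{NZ}=0,\qquad q_{BB}=q_{BZ}=0,\qquad(p_{ZZ},q_{ZZ})\in\Omega,\label{blocks}\\
\beta_jp_{ij}+\alpha_iq_{ij}=0\qquad(i\in B,\ j\in N).\label{cross}
\end{gather}
\end{lemma}
\begin{proof}
Let $(a+t_kp^k,b+t_kq^k)\in\Omega$ with $t_k\downarrow0$ and $(p^k,q^k)\to(p,q)$. By (J4),
\begin{equation}\label{secant}
a\circ q^k+b\circ p^k=-t_k\,p^k\circ q^k .
\end{equation}
Thus $a\circ q+b\circ p=0$, which by (J1) is the set of linear equations in (\ref{blocks}) and (\ref{cross}). By (J2), $p_{ZZ},q_{ZZ}\in\K$. The inner product of (\ref{secant}) with $e_Z$ gives
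\begin{equation}\label{ZZ}
0=\ip{e_Z\circ p^k}{q^k}=\ip{p^k_{ZZ}}{q^k_{ZZ}}+\tfrac12\ip{p^k_{BZ}}{q^k_{BZ}}+\tfrac12\ip{p^k_{NZ}}{q^k_{NZ}},
\end{equation}
so $\ip{p_{ZZ}}{q_{ZZ}}=0$ in the limit.

Conversely, a pair satisfying (\ref{blocks}) and (\ref{cross}) is determined by $w:=p-q$; on the block $ZZ$ this is Moreau's decomposition. The curve $t\mapsto(\Pi_\K(a-b+tw),\Pi_\K(b-a-tw))$ is Lipschitz, lies in $\Omega$ and starts at $(a,b)$. A cluster point of its difference quotients is a tangent pair with difference $w$. By the first part it equals $(p,q)$.
\end{proof}

\section{Metric subregularity of maximal monotone maps}

In this section $G:\X\rightrightarrows\X$ is any maximal monotone map with $S:=G^{-1}(0)\ne\emptyset$. We keep the notation $V:=\spn(S-S)$ and $\Lin(x):=DG(x|0)^{-1}(0)$.

The following lemma moves a point of the graph along $S$ with a small \emph{relative} error in both components. It is akin to the rigidity of nonexpansive maps near sets on which they are isometric; cf.\ \cite{Cio}.

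\begin{lemma}\label{lemmove}
Let $s,s'\in S$ and $\eta>0$ satisfy
\begin{equation}\label{ext}
s+(s-s')/\eta\in S,\qquad s'+(s'-s)/\eta\in S .
\end{equation}
If $v\in G(s+y)$ with $y,v\ne0$, then there exist $y'$ and $v'\in G(s'+y')$ such that
\[
\|y'-y\|\le\sqrt{2\eta}\,\|y\|,\qquad\|v'-v\|\le\sqrt{2\eta}\,\|v\| .
\]
\end{lemma}
\begin{proof}
Put $\lambda:=\|y\|/\|v\|$. By Minty's theorem there are $y'$ and $v'\in G(s'+y')$ with $y'+\lambda v'=y+\lambda v$. Monotonicity with respect to the two zeros in (\ref{ext}) gives
\[
\ip{v}{s-s'}\le\eta\ip{v}{y},\qquad\ip{v'}{s'-s}\le\eta\ip{v'}{y'} .
\]
We also have $\ip{v-v'}{s-s'+y-y'}\ge0$ and $\lambda(v-v')=y'-y$. Using $\ip ab\le\frac14\|a+b\|^2$, we obtain
\[
\|y'-y\|^2\le\lambda\ip{v-v'}{s-s'}\le\eta\big(\ip{\lambda v}{y}+\ip{\lambda v'}{y'}\big)\le\frac\eta2\|y+\lambda v\|^2\le2\eta\|y\|^2 .
\]
The second estimate follows on dividing by $\lambda^2$.
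\end{proof}

Note that for any $\eta>0$, condition (\ref{ext}) holds whenever $s,s'\in S$ are close enough to a given point of $\ri S$.

\begin{thm}\label{thmA}
Let $G$ be maximal monotone and $\bar x\in\ri S$. The following are equivalent:
\begin{itemize}
\item[(a)] $G$ is metrically subregular at $\bar x$;
\item[(b)] $\Lin(\bar x)=V$;
\item[(c)] $\Lin(\bar x)\cap V^\perp=\{0\}$;
\item[(d)] $G$ is metrically subregular at some point of $S$;
\item[(e)] $G$ is metrically subregular at every point of $\ri S$.
\end{itemize}
Moreover, with the conventions $1/0=\infty$ and $1/\infty=0$, the modulus at $\bar x$ equals $1/\sigma$, where
\[
\sigma:=\inf\{\|v\|\mid v\in DG(\bar x|0)(u),\ u\in V^\perp,\ \|u\|=1\}.
\]
\end{thm}
\begin{proof}
If $G$ is subregular at $\bar x$ with constant $\kappa$, then $d(u,V)\le\kappa\|v\|$ whenever $v\in DG(\bar x|0)(u)$. Since $V\subseteq\Lin(\bar x)$, this proves (a)$\Rightarrow$(b)$\Rightarrow$(c) and shows that the modulus is at least $1/\sigma$.

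Let $c>0$ be smaller than the modulus. There are $x^k\to\bar x$ and $v^k\in G(x^k)$ with $t_k:=d(x^k,S)>c\|v^k\|$. Here $v^k\ne0$ because $x^k\notin S$. For large $k$ the point $s^k:=\Pi_{\aff S}(x^k)$ lies in $S$, so $y^k:=x^k-s^k\in V^\perp$ has norm $t_k$. Along a subsequence, $(y^k,v^k)/t_k\to(u,v)$ with $u\in V^\perp$, $\|u\|=1$ and $\|v\|\le1/c$. Apply Lemma \ref{lemmove} with $s=s^k$, $s'=\bar x$ and suitable $\eta_k\to0$. It yields $\tilde v^k\in G(\bar x+\tilde y^k)$ with $(\tilde y^k,\tilde v^k)/t_k\to(u,v)$. Hence $v\in DG(\bar x|0)(u)$ and $\sigma\le1/c$. This proves the formula for the modulus. The graph of $DG(\bar x|0)$ is closed, so (c) implies $\sigma>0$ and therefore (a).

Since (e)$\Rightarrow$(a)$\Rightarrow$(d), it remains to derive (e) from (d). The set of points of $S$ at which $G$ is subregular is open in $S$, so under (d) it meets $\ri S$. As $\ri S$ is connected, it suffices to show that the set of points of $\ri S$ where subregularity fails is also open in $\ri S$. Let $s$ be such a point. By what we have proved, there is a unit vector $u\in\Lin(s)\cap V^\perp$. Choose $t_k\downarrow0$, $u^k\to u$ and $v^k\in G(s+t_ku^k)$ with $v^k=o(t_k)$. For large $k$ we have $u^k\notin V$ and hence $v^k\ne0$. If $s'\in\ri S$ is close to $s$, then Lemma \ref{lemmove} applies with $\eta=1/8$ for all these $k$. Passing to a subsequence, we get $u'\in\Lin(s')$ with $\|u'-u\|\le1/2$. Then $u'\notin V$, so $G$ is not subregular at $s'$.
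\end{proof}

For $V=\{0\}$ this is the Levy-Rockafellar criterion. In (e) one cannot replace $\ri S$ by $S$; see \cite[Example 1]{CST} or Example \ref{exSDP} below. A H\"older estimate does extend to the relative boundary.

\begin{prop}\label{propH}
Suppose that $G$ is metrically subregular at some point of $S$. Then for every $\bar x\in S$ there is $c>0$ such that $d(x,\aff S)^2\le c\,d(0,G(x))$ for all $x$ near $\bar x$.
\end{prop}
\begin{proof}
Fix $s\in\ri S$. By Theorem \ref{thmA} we can choose $\kappa,\rho>0$ such that the subregularity estimate holds with constant $\kappa$ on the closed ball of radius $\rho$ about $s$, and this ball meets $\aff S$ only in points of $S$. Put $R:=\|\bar x-s\|+\rho$ and $\lambda:=2\kappa(2+R/\rho)$.

Let $\|x-\bar x\|\le\rho$ and $v\in G(x)$. Put $y:=\Pi_{V^\perp}(x-s)$ and $\delta:=\|y\|=d(x,\aff S)\le\rho$. Choose $y'$ and $v'\in G(s+y')$ with $y'+\lambda v'=y$. Since $\ip{v'}{y'}\ge0$, both $\|y'\|$ and $\lambda\|v'\|$ are at most $\delta$. Subregularity then gives $\|\Pi_{V^\perp}y'\|\le\kappa\delta/\lambda$. Together with $\Pi_Vy'=-\lambda\Pi_Vv'$, this yields
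\[
\ip{v'}{y'}\le\frac{\kappa\delta^2}{\lambda^2},\qquad
\ip{v'}{y}=\frac{\delta^2-\ip{y'}{y}}{\lambda}\ge\frac{\delta^2}\lambda-\frac{\kappa\delta^2}{\lambda^2}.
\]
Monotonicity with respect to the zeros $s+w$ with $w\in V$, $\|w\|\le\rho$, gives $\rho\|\Pi_Vv'\|\le\ip{v'}{y'}$. Hence
\[
2R\|v\|\ge\ip{v}{x-s-y'}\ge\ip{v'}{x-s-y'}\ge\ip{v'}{y}-\Big(1+\frac R\rho\Big)\ip{v'}{y'}\ge\frac{\delta^2}{2\lambda}.\qedhere
\]
\end{proof}

\section{Necessary and sufficient condition for cone complementarity systems}

We return to (CS) and now allow $\bar x$ to be any solution. Fix $\hat x\in\ri S$ and a frame of $(\Phi(\hat x),\Psi(\hat x))$. From now on $B,N,Z$ denote its partition. Part (ii) of the next lemma shows that this is the maximal partition familiar from interior point theory \cite{GY}.

\begin{lemma}\label{lemstr}
\begin{itemize}
\item[(i)] For $x,x'\in S$,
\[
(\nabla F(x)+\nabla F(x)^*)(x'-x)=0,\qquad\Psi(x)+\nabla\Psi(x)(x'-x)-\Psi(x')\in\K .
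\]
\item[(ii)] The map $(\Phi,\Psi)$ sends $S$ into $Q:=\K_B\times\K_N$, and it sends $\ri S$ into $\ri Q$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For any two solutions,
\[
0\le\ip{F(x)-F(x')}{x-x'}=-\ip{\Psi(x)}{\Phi(x')}-\ip{\Psi(x')}{\Phi(x)}\le0 .
\]
Applying this along the segment $[x,x']\subseteq S$ gives $\ip{\nabla F(x)(x'-x)}{x'-x}=0$. Since $C$ is the closure of its interior, $\nabla F(x)$ is positive semidefinite, and the first assertion follows. The function $w\mapsto\ip{F(w)-F(x')}{w-x'}$ attains its minimum over $C$ at $x$. Its gradient there, which by the first assertion is $F(x)-F(x')+\nabla F(x)(x'-x)$, therefore lies in the dual cone $\{0\}\times\K$.

(ii) By (i), $\Psi$ is concave on $S$ with respect to $\K$. If $s\in\ri S$ and $x\in S$, then $s=\tau x+(1-\tau)x'$ for some $x'\in S$ and $\tau\in(0,1)$, so $\Psi(s)-\tau\Psi(x)\in\K$. Thus the smallest face of $\K$ containing $\Psi(s)$ contains $\Psi(S)$. This face is therefore the same for all $s\in\ri S$, and by (J3) it is $\K_N$. The same argument applies to $\Phi$.
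\end{proof}

For $s\in\ri S$ we always index a frame of $(\Phi(s),\Psi(s))$ so that its partition is $B,N,Z$. The frame varies with $s$, but $e_B,e_N,e_Z$ do not, so condition (\ref{blocks}) is independent of $s$. For $\bar x\in S$ put $\hat u:=\hat x-\bar x$. Lemma \ref{lemstr} gives
\begin{equation}\label{slater}
\nabla H(\bar x)\hat u=0,\qquad
\hat a:=\Phi(\bar x)+\Phi(\hat u)\in\ri\K_B,\qquad
\hat b:=\Psi(\bar x)+\nabla\Psi(\bar x)\hat u\in\ri\K_N .
\end{equation}
Indeed $\hat b$ lies in $\J_N$ because $\Psi(S)\subseteq\J_N$, and it lies in $\Psi(\hat x)+\K$ by part (i).

We can now introduce the two ingredients of the characterization.

\begin{defn}\label{defmain}
Let $\bar x\in S$.
\begin{itemize}
\item[(a)] The \emph{limiting linearized cone} $\Lin^\infty(\bar x)$ is the set of all $u$ such that
\[
d\big(\nabla P(\bar x)u,\,T_\Lambda(P(s^k))\big)\to0\quad\mbox{for some sequence $s^k\to\bar x$ in $\ri S$.}
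\]
\item[(b)] The solution set is \emph{saturated} at $\bar x$ if it coincides near $\bar x$ with
\[
\widetilde S:=\{x\in\aff S\mid\Phi(x)\in\K,\ \Psi(x)_{NN}\in\K\}\supseteq S .
\]
\end{itemize}
\end{defn}

\begin{remark}\label{remsat}
The map $E:=(H,\Psi-\Psi_{NN})$ vanishes on $S$, and $S=\{x\in\widetilde S\mid E(x)=0\}$. If $F$ is real analytic, then $E$ vanishes on all of $\aff S$, so \emph{$S$ is saturated at each of its points}. Saturation also holds trivially on $\ri S$. It excludes behaviour like that of the scalar equation $\max\{x,0\}^2=0$ at the origin.
\end{remark}

The limiting linearized cone has an explicit description. As in quasi-normality \cite{BYZ}, each nonzero component imposes a condition on a sequence. Here the sequence consists of solutions.

\begin{prop}\label{propL}
Let $u\in\X$, $p:=\Phi(u)$ and $q:=\nabla\Psi(\bar x)u$. Then $u\in\Lin^\infty(\bar x)$ if and only if $\nabla H(\bar x)u=0$, the pair $(p,q)$ satisfies (\ref{blocks}), and the following holds. There are $s^k\to\bar x$ in $\ri S$ and convergent frames with $\Phi(s^k)=\sum\alpha_i^ke_i^k$ and $\Psi(s^k)=\sum\beta_i^ke_i^k$ such that, in the limit frame, for all $i\in B$ and $j\in N$,
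\begin{equation}\label{rates}
\beta_j^k/\alpha_i^k\to0\ \mbox{ if }p_{ij}\ne0,\qquad\quad\alpha_i^k/\beta_j^k\to0\ \mbox{ if }q_{ij}\ne0 .
\end{equation}
In this case
\begin{equation}\label{conseq}
\ip{\nabla F(\bar x)u}{u}=0,\qquad\Psi(\bar x)\circ p=0,\qquad\Phi(\bar x)\circ q=0 .
\end{equation}
\end{prop}
\begin{proof}
Put $w:=p-q$ and $\theta^k_{ij}:=\alpha_i^k/(\alpha_i^k+\beta_j^k)$ for $i\in B$, $j\in N$.

Let $u\in\Lin^\infty(\bar x)$ with associated sequence $s^k$. We may assume that the frames converge and that $\theta_{ij}^k\to\theta_{ij}$. Passing to the limit in Lemma \ref{lemtan} gives $\nabla H(\bar x)u=0$, (\ref{blocks}), and
$p_{ij}=\theta_{ij}w_{ij}$, $q_{ij}=-(1-\theta_{ij})w_{ij}$.
Therefore
\[
0\le\ip{\nabla F(\bar x)u}{u}=\ip pq=-\sum_{i\in B,\,j\in N}\theta_{ij}(1-\theta_{ij})\|w_{ij}\|^2 ,
\]
and every term vanishes. This proves (\ref{rates}) and the first equation in (\ref{conseq}). If $j\in N$ and $p_{ij}\ne0$, then $i\in B$ by (\ref{blocks}) and $\beta^k_j\to0$ by (\ref{rates}). So (J1) gives $\Psi(\bar x)\circ p=0$. The last equation is symmetric.

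Conversely, assume the stated conditions. Let $(p^k,q^k)$ agree with $(p,q)$ outside the block $BN$. On that block put $p^k_{ij}:=\theta^k_{ij}w_{ij}$ and $q^k_{ij}:=-(1-\theta^k_{ij})w_{ij}$, with components taken in the $k$th frame. Then $(p^k,q^k)\in T_\Omega(\Phi(s^k),\Psi(s^k))$ by Lemma \ref{lemtan}, and $(p^k,q^k)\to(p,q)$ by (\ref{rates}) and (J1).
\end{proof}

The following is the main theorem of the paper.

\begin{thm}\label{thmB}
Let $\bar x$ be any solution of the monotone system (CS). The following are equivalent:
\begin{itemize}
\item[(a)] (CS) is metrically subregular at $\bar x$;
\item[(b)] $S$ is saturated at $\bar x$, and (CS) is metrically subregular at all points of $\ri S$ near $\bar x$ with a common constant $\kappa$ (on neighborhoods that may depend on the point);
\item[(c)] $S$ is saturated at $\bar x$ and $\Lin^\infty(\bar x)\subseteq V$.
\end{itemize}
In particular, if $F$ is real analytic, then (a) holds if and only if $\Lin^\infty(\bar x)\subseteq V$.
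\end{thm}

The difficulty in the proof is that positive eigenvalues of $\Phi(s)$ and $\Psi(s)$ may vanish as $s\to\bar x$. The tangent cone at $s$ then describes $\Omega$ only in a shrinking neighborhood. The next lemma shows that certain secants are nevertheless almost tangent, whatever their length.

\begin{lemma}\label{lemsec}
Let $(a^k,b^k)\in\ri Q$, $t_k>0$ and $(p^k,q^k)\to(p,q)$ satisfy $(a^k+t_kp^k,b^k+t_kq^k)\in\Omega$. If $p_{NN}=q_{BB}=0$, then $d((p,q),T_\Omega(a^k,b^k))\to0$.
\end{lemma}
\begin{proof}
For $I:=N\cup Z$ we have $a^k_{II}=0$, so $p_{II}\in\K$ by (J2). As $p_{NN}=0$, (J2) gives $p_{NZ}=0$ and $p_{ZZ}\in\K$. Likewise $q_{BZ}=0$ and $q_{ZZ}\in\K$. Identity (\ref{secant}) holds with $(a^k,b^k)$ in place of $(a,b)$, and hence so does (\ref{ZZ}). Thus $(p,q)$ satisfies (\ref{blocks}).

It remains to treat the block $BN$. Put $\varepsilon_k:=\|p^k_{NN}\|+\|q^k_{BB}\|$, so that $\varepsilon_k\to0$. Let $c$ be a common bound for $\|p^k\|$, $\|q^k\|$, $2\|p^k\circ q^k\|$ and the norms of all frame elements. Work in a frame of $(a^k,b^k)$, with eigenvalues $\alpha_i^k,\beta_j^k$. For $i\in B$ and $j\in N$ put
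\[
\Delta^k_{ij}:=\frac{\beta^k_jp^k_{ij}+\alpha^k_iq^k_{ij}}{\alpha^k_i+\beta^k_j},\qquad\omega:=\frac{\alpha^k_i+\beta^k_j}{t_k}.
\]
By (\ref{secant}) and (J1), $\omega\|\Delta^k_{ij}\|\le c$. Applying (J2) to $a^k/t_k+p^k$ and to $b^k/t_k+q^k$ shows that $\|p^k_{ij}\|^2$ and $\|q^k_{ij}\|^2$ are at most $2c(\omega+1)\varepsilon_k$. Since $\Delta^k_{ij}$ is a convex combination of $p^k_{ij}$ and $q^k_{ij}$, the same bound holds for $\|\Delta^k_{ij}\|^2$, and also $\|\Delta^k_{ij}\|\le c$. Hence
\[
\|\Delta^k_{ij}\|^3\le2c\,\varepsilon_k(\omega+1)\|\Delta^k_{ij}\|\le4c^2\varepsilon_k\to0 .
\]
Consider the pair that agrees with $(p,q)$ outside the block $BN$ and has the components $p^k_{ij}-\Delta^k_{ij}$ and $q^k_{ij}-\Delta^k_{ij}$ on it. By Lemma \ref{lemtan} it belongs to $T_\Omega(a^k,b^k)$, and it converges to $(p,q)$.
\end{proof}

Within $\aff S$, relation (\ref{slater}) is Robinson's constraint qualification \cite{Rob76} for $\widetilde S$. We need its consequences in the following form. Define $\Gamma:\aff S\to\J_B\times\J_N$ by $\Gamma(x):=(\Phi(x),\Psi(x)_{NN})$, so that $\widetilde S=\Gamma^{-1}(Q)$.

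\begin{lemma}\label{lemplane}
There are $\gamma>0$ and $\tau\in(0,1]$ such that, for all $x\in\aff S$ near $\bar x$ and all $t\in(0,\tau]$,
\[
d(\Gamma(x),Q)\le\gamma t\quad\Longrightarrow\quad\Gamma(x+t\hat u)\in\ri Q .
\]
Consequently $d(x,\widetilde S)\le\gamma^{-1}\|\hat u\|\,r(x)$ for all $x\in\aff S$ near $\bar x$.
\end{lemma}
\begin{proof}
Write $\Gamma(x+t\hat u)=(1-t)\Gamma(x)+t\,w(x,t)$. As $x\to\bar x$ and $t\downarrow0$, we have $w(x,t)\to(\hat a,\hat b)\in\ri Q$. So for some $\gamma>0$ the ball of radius $2\gamma$ about $w(x,t)$ in $\J_B\times\J_N$ lies in $Q$, provided $x$ is near $\bar x$ and $t$ is small. This gives the implication. For the last assertion, note that $d(\Gamma(x),Q)\le r(x)$, because $(a_{BB},b_{NN})\in Q$ for all $(a,b)\in\Omega$. If $r(x)>0$, take $t=r(x)/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
(a)$\Rightarrow$(b). Only saturation needs proof. The map $E$ of Remark \ref{remsat} vanishes on the convex set $S$, so $\nabla E(\bar x)$ vanishes on $V$. For $x\in\widetilde S$ we have $\Gamma(x)\in Q\subseteq\Omega$ and $x-\Pi_S(x)\in V$. Hence
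\[
r(x)\le\|E(x)\|=\|E(x)-E(\Pi_S(x))\|=o(d(x,S))\qquad\mbox{as }x\to\bar x\mbox{ in }\widetilde S .
\]
By (\ref{EB}), every such $x$ close enough to $\bar x$ lies in $S$.

(b)$\Rightarrow$(c). Let $u\in\Lin^\infty(\bar x)$ with associated sequence $s^k$. Since $T_S(s^k)=V$, Lemma \ref{lemres}(ii) gives $d(u,V)\le\kappa\,d(\nabla P(s^k)u,T_\Lambda(P(s^k)))\to0$.

(c)$\Rightarrow$(a). Suppose that (a) fails. Then there are $x^k\to\bar x$ with $t_k:=d(x^k,S)>0$ and $r(x^k)=o(t_k)$. Choose $s^k\in\ri S$ with $\|x^k-s^k\|\le2t_k$. We may assume that $(x^k-s^k)/t_k\to u$. Put $(a^k,b^k):=(\Phi(s^k),\Psi(s^k))\in\ri Q$, and write a point of $\Lambda$ nearest to $P(x^k)$ as $(0,a^k+t_kp^k,b^k+t_kq^k)$. Since $P$ is continuously differentiable,
\[
\nabla H(\bar x)u=0,\qquad(p^k,q^k)\to(p,q):=(\Phi(u),\nabla\Psi(\bar x)u).
\]

We claim that $p_{NN}=q_{BB}=0$. Dividing $\ip{a^k+t_kp^k}{b^k+t_kq^k}=0$ by $t_k$ and passing to the limit gives
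\[
\ip{\Psi(\bar x)}{p}+\ip{\Phi(\bar x)}{q}=0 .
\]
By Lemma \ref{lemstr}(i), and because $\nabla H(\bar x)$ annihilates both $u$ and $\hat u$,
\[
0=\ip{(\nabla F(\bar x)+\nabla F(\bar x)^*)\hat u}{u}=\ip{\nabla\Psi(\bar x)\hat u}{p}+\ip{\Phi(\hat u)}{q}.
\]
The sum of these two equations is $\ip{\hat b}{p_{NN}}+\ip{\hat a}{q_{BB}}=0$. By (J2), $p_{NN}\in\K_N$ and $q_{BB}\in\K_B$. The claim now follows from (\ref{slater}) and the self-duality of these faces.

By Lemma \ref{lemsec}, $u\in\Lin^\infty(\bar x)$, so $u\in V$. The points $\tilde x^k:=s^k+t_ku$ therefore lie in $\aff S$. They satisfy $\|\tilde x^k-x^k\|=o(t_k)$ and hence $r(\tilde x^k)=o(t_k)$. Saturation and Lemma \ref{lemplane} give $d(\tilde x^k,S)=o(t_k)$. Thus $t_k=d(x^k,S)=o(t_k)$, a contradiction.
\end{proof}

\begin{remark}
Suppose that $F$ is affine and $\Phi(\bar x)+\Psi(\bar x)$ is an interior point of $\K$. Then $Z=\emptyset$ and neither limit in (\ref{rates}) can occur. So each $u\in\Lin^\infty(\bar x)$ has $(p,q)\in\J_B\times\J_N$, and $\bar x+tu\in S$ for small $t$. Thus (c) holds. For symmetric cones this recovers the error bound of \cite{DLY} at strictly complementary solutions.
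\end{remark}

\begin{cor}\label{corH}
Suppose that (CS) is metrically subregular at some solution. If $S$ is saturated at $\bar x\in S$, then $d(x,S)=O(r(x)^{1/2})$ near $\bar x$.
\end{cor}
\begin{proof}
By Lemma \ref{lemres}(i) and Proposition \ref{propH}, the point $\tilde x:=\Pi_{\aff S}(x)$ satisfies $\|x-\tilde x\|=O(r(x)^{1/2})$. Hence $r(\tilde x)=O(r(x)^{1/2})$. Now apply Lemma \ref{lemplane} to $\tilde x$.
\end{proof}

In view of Li's theorem \cite{Li}, one might expect the Abadie condition at all nearby solutions to be enough. The following example shows that it is not.

\begin{example}[The Abadie condition holds everywhere but subregularity fails]\label{exSDP}
Let $\K$ be the cone of positive semidefinite $3\times3$ matrices, and let $x=(y,X)$ with $y\in\R^3$. In this example subscripts denote matrix entries. Define
\[
H(x):=(1-X_{11},\,-2X_{12},\,-X_{33}),\qquad
\Psi(x):=\begin{pmatrix}y_1&y_2&-X_{23}\\y_2&0&X_{13}\\-X_{23}&X_{13}&y_3\end{pmatrix}.
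\]
The map $F$ is affine with skew-symmetric linear part, so it is monotone. The solutions are given by $X=\diag(1,\alpha,0)$ and $y=(0,0,\beta)$ with $\alpha,\beta\ge0$.

Let $u$ be in the linearized cone at such a solution, and let $p:=\Phi(u)$, $q:=\nabla\Psi\,u$. Then
\[
p_{11}=p_{12}=p_{33}=q_{22}=0,\qquad q_{23}=p_{13},\qquad q_{13}=-p_{23}.
\]
The equation $X\circ q+\Psi(x)\circ p=0$ gives $q_{11}=q_{12}=0$, $p_{23}=\beta p_{13}$ and $(\alpha+\beta^2)p_{13}=0$. If $\alpha=\beta=0$, the lower right $2\times2$ block of $q$ is positive semidefinite by Lemma \ref{lemtan}, so again $p_{13}=q_{23}=0$. Thus only $p_{22}$ and $q_{33}$ can be nonzero. Moreover $p_{22}\ge0$ if $\alpha=0$, and $q_{33}\ge0$ if $\beta=0$. Hence (\ref{Abadie}) holds at every solution.

Let $\bar x$ be the solution with $\alpha=\beta=0$. We have $B=\{1,2\}$ and $N=\{3\}$. Take $u=(0,p)$, where $p_{13}=p_{31}=1$ are the only nonzero entries of $p$. Then $q_{23}=q_{32}=1$ are the only nonzero entries of $q$, and (\ref{rates}) holds along the solutions with $\alpha=k^{-2}$, $\beta=k^{-1}$. So $u\in\Lin^\infty(\bar x)\setminus V$, and subregularity fails at $\bar x$.

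To see this directly, take $y=(0,0,t)$ and $X=ww^T$ with $w=(1,0,t^2)$. The matrix $X$ is complementary to $t\,vv^T$ with $v=(-t^2,t,1)$. This gives $r(x)=O(t^3)$ as $t\downarrow0$, whereas $d(x,S)\ge t^2$.
\end{example}

\section{Applications to nonlinear complementarity and KKT systems}

We begin with $\K=\R^m_+$. Write again $p:=\Phi(u)$ and $q:=\nabla\Psi(\bar x)u$. The linearized cone consists of those $u$ with
\begin{equation}\label{LNCP}
\nabla H(\bar x)u=0,\qquad p_i=0\mbox{ if }\Psi_i(\bar x)>0,\qquad q_i=0\mbox{ if }\Phi_i(\bar x)>0,\qquad p_i,q_i\ge0\mbox{ otherwise},
\end{equation}
and $\ip pq=0$. As for monotone linear complementarity problems \cite{CPS}, the last equation can be replaced by $(\nabla F(\bar x)+\nabla F(\bar x)^*)u=0$, since $\ip pq=\ip{\nabla F(\bar x)u}{u}$. So $\Lin(\bar x)$ is an explicitly given convex polyhedral cone. In this setting the analogue of Li's theorem is true.

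\begin{thm}\label{thmNCP}
Let $\K=\R^m_+$ and $\bar x\in S$. The following are equivalent:
\begin{itemize}
\item[(a)] (CS) is metrically subregular at $\bar x$;
\item[(b)] $\Lin(x)=T_S(x)$ for all $x\in S$ near $\bar x$;
\item[(c)] $S$ is saturated at $\bar x$ and $\dim\Lin(\bar x)=\dim S$.
\end{itemize}
\end{thm}
\begin{proof}
(a)$\Rightarrow$(b) follows from Lemma \ref{lemres}(ii), since $T_S(x)\subseteq\Lin(x)$ always holds.

(b)$\Rightarrow$(c). The dimensions clearly agree. Suppose that $s\in S$ is near $\bar x$ and $\Gamma(s)\in\ri Q$. Every $u\in V$ satisfies $\nabla H(s)u=0$, $\Phi(u)\in\J_B$ and $\nabla\Psi(s)u\in\J_N$. So $V\subseteq\Lin(s)=T_S(s)$, which means that $s\in\ri S$.

Now take $\tau$ in Lemma \ref{lemplane} small. Since $\bar x+\tau\hat u\in\ri S$, we have $x+\tau\hat u\in S$ for all $x\in\widetilde S$ near $\bar x$. For such $x$, let $t$ be the least number in $[0,\tau]$ with $x+t\hat u\in S$. If $t>0$, then $\Gamma(x+t\hat u)\in\ri Q$ by Lemma \ref{lemplane}. So $x+t\hat u\in\ri S$, contrary to the minimality of $t$. Hence $x\in S$, and $S$ is saturated at $\bar x$.

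(c)$\Rightarrow$(a). Since $\Lin(\bar x)\supseteq S-\bar x$, equality of the dimensions means that $\Lin(\bar x)\subseteq V$. Let $u\in\Lin^\infty(\bar x)$. By (\ref{blocks}), $q_i=0$ on $B$, $p_i=0$ on $N$, and $0\le p_i\perp q_i\ge0$ on $Z$. By (\ref{slater}), the vector $\Phi(\hat u)$ is supported on $B$ and is positive at each $i\in B$ with $\Phi_i(\bar x)=0$. Likewise $\nabla\Psi(\bar x)\hat u$ is supported on $N$ and is positive at each $i\in N$ with $\Psi_i(\bar x)=0$. Therefore $u+t\hat u\in\Lin(\bar x)\subseteq V$ for large $t$, and so $u\in V$. Theorem \ref{thmB} now gives (a).
\end{proof}

\begin{cor}\label{corNCP}
Let $\K=\R^m_+$, let $F$ be real analytic, and let $\bar x\in S$.
\begin{itemize}
\item[(i)] (CS) is metrically subregular at $\bar x$ if and only if $\dim\Lin(\bar x)=\dim S$.
\item[(ii)] If it is not, then $d(x,S)=O(r(x)^\theta)$ fails near $\bar x$ for every $\theta>1/2$. The estimate holds with $\theta=1/2$ if (CS) is metrically subregular at some other solution.
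\item[(iii)] Suppose that $F$ is a polynomial map with rational coefficients, given by its monomials with exponents in unary, and that $\bar x$ is rational. Then, given that (CS) is monotone, metric subregularity at $\bar x$ can be decided in polynomial time.
\end{itemize}
\end{cor}
\begin{proof}
Part (i) follows from Theorem \ref{thmNCP} and Remark \ref{remsat}.

For (ii), take $u\in\Lin(\bar x)\setminus V$. Then $P(\bar x)+t\nabla P(\bar x)u\in\Lambda$ for small $t>0$. So $r(\bar x+tu)=O(t^2)$, while $d(\bar x+tu,S)\ge t\,d(u,V)$. The second assertion is Corollary \ref{corH}.

For (iii), linear programming yields a rational $u^0\in\ri\Lin(\bar x)$ and a basis $w^1,\dots,w^l$ of $\spn\Lin(\bar x)$. Choose an integer $n$ of polynomial size such that all $u^j:=nu^0+w^j$ lie in $\ri\Lin(\bar x)$. For $j=0,\dots,l$, test whether $\bar x+tu^j\in S$ for all small $t>0$. This requires only expanding the univariate polynomials $P(\bar x+tu^j)$ and inspecting their lowest nonzero coefficients. If all tests succeed, then $\spn\Lin(\bar x)\subseteq V$, and subregularity follows from (i). Conversely, subregularity implies that $\Lin(\bar x)$ is the closure of the convex cone generated by $S-\bar x$. That cone then contains $\ri\Lin(\bar x)$, so all tests succeed.
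\end{proof}

\begin{remark}
Without monotonicity the problem in (iii) is coNP-hard. Given a symmetric matrix $A$, take $x=(y,\mu)\in\R^{m-1}\times\R$, $\Phi(x)=x$ and $\Psi(x)=(0,\,y^TAy-\mu)$. If $A$ is copositive, then replacing $y$ by its positive part $y_+$, and $\mu$ by the nearer of $0$ and $y_+^TAy_+$, gives a solution within distance $O(r(x))$ of any $x$ near $0$. If $y^TAy<0$ for some $y\ge0$, then $(ty,0)$ has residual $O(t^2)$, while its distance to $S$ is of order $t$. So subregularity at $0$ is equivalent to copositivity of $A$, which is coNP-complete \cite{MK}.
\end{remark}

We turn to the convex program
\[
\min\ f(x)\quad\mbox{subject to}\quad h(x)=0,\quad g(x)\in-\K .
\]
Here $f$ and $g$ are twice continuously differentiable, $h$ is affine, and $f$ and $\ip{\mu}{g(\cdot)}$ are convex for all $\mu\in\K$. Let $z=(x,\lambda,\mu)$ and $L(z):=f(x)+\ip{\lambda}{h(x)}+\ip{\mu}{g(x)}$. The KKT system is (CS) in the variable $z$, with
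\[
H(z):=(\nabla_xL(z),-h(x)),\qquad\Phi(z):=\mu,\qquad\Psi(z):=-g(x).
\]
It is monotone because $L$ is convex-concave on $C$. For $u=(\xi,\eta,p)$ we have
\begin{equation}\label{Hess}
\ip{\nabla F(z)u}{u}=\ip{\nabla^2_{xx}L(z)\xi}{\xi}.
\end{equation}
Let $\bar z=(\bar x,\bar\lambda,\bar\mu)$ be a KKT point. The KKT points are the saddle points of $L$, so $S=S_p\times S_d$, where $S_p$ is the set of optimal solutions and $S_d$ the set of multipliers. Accordingly $V=V_p\times V_d$. This product structure allows us to eliminate the sequences from Theorem \ref{thmB}. Writing $q:=-\nabla g(\bar x)\xi$, define the convex cones
\begin{align*}
\mathcal C_p&:=\{\xi\mid\nabla^2_{xx}L(\bar z)\xi=0,\ \nabla h(\bar x)\xi=0,\ \bar\mu\circ q=0,\ q_{BB}=q_{BZ}=0,\ q_{ZZ}\in\K\},\\
\mathcal C_d&:=\{(\eta,p)\mid\nabla h(\bar x)^*\eta+\nabla g(\bar x)^*p=0,\ g(\bar x)\circ p=0,\ p_{NN}=p_{NZ}=0,\ p_{ZZ}\in\K\}.
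\end{align*}

\begin{thm}\label{thmKKT}
The KKT system is metrically subregular at $\bar z$ if and only if $S$ is saturated at $\bar z$, $\mathcal C_p\subseteq V_p$ and $\mathcal C_d\subseteq V_d$. Saturation is automatic if $f$ and $g$ are real analytic.
\end{thm}
\begin{proof}
Proposition \ref{propL} and (\ref{Hess}) give $\Lin^\infty(\bar z)\subseteq\mathcal C_p\times\mathcal C_d$. By Theorem \ref{thmB}, it suffices to show that $\Lin^\infty(\bar z)$ contains $\mathcal C_p\times\{0\}$ and $\{0\}\times\mathcal C_d$.

Let $\xi\in\mathcal C_p$, let $\hat z=(\hat x,\hat\lambda,\hat\mu)\in\ri S$, and put
\[
s^k:=\bar z+\big(k^{-1}(\hat x-\bar x),\ k^{-2}(\hat\lambda-\bar\lambda),\ k^{-2}(\hat\mu-\bar\mu)\big)\in\ri S .
\]
Pass to a subsequence with convergent frames. Convexity of $g$ gives $\Psi(s^k)-k^{-1}\Psi(\hat z)\in\K$. Since $\Psi(\hat z)-c\,e_N\in\K$ for some $c>0$, we get $\beta_j^k\ge c/k$ for all $j\in N$.

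Suppose that $q_{ij}\ne0$ with $i\in B$ and $j\in N$. Then $\bar\mu\circ q=0$ and (J1) force $\alpha_i^k\to0$. Now $\alpha^k_i$ is an eigenvalue of the self-adjoint operator $w\mapsto\Phi(s^k)\circ w$. It therefore lies within $O(k^{-2})$ of the finite spectrum of $w\mapsto\bar\mu\circ w$, and so $\alpha^k_i=O(k^{-2})$. Thus (\ref{rates}) holds, and $(\xi,0,0)\in\Lin^\infty(\bar z)$ by Proposition \ref{propL}. For $\mathcal C_d$, exchange $k^{-1}$ and $k^{-2}$ and the roles of $\Phi$ and $\Psi$.
\end{proof}

For nonlinear programs, where $\K=\R^m_+$, the residual $r$ is equivalent to
\[
\max\{\|\nabla_xL(z)\|,\ \|h(x)\|,\ \|\min\{\mu,-g(x)\}\|\},
\]
so (\ref{EB}) is the KKT error bound studied in \cite[Section 5]{BYZ}. At a KKT point $z$, denote the critical cone by
\[
\mathcal C(z):=\{\xi\mid\nabla h(x)\xi=0,\ \ \nabla g_i(x)\xi=0\mbox{ if }\mu_i>0,\ \ \nabla g_i(x)\xi\le0\mbox{ if }g_i(x)=0\}.
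\]

\begin{cor}\label{corNLP}
Let $\K=\R^m_+$. The KKT error bound holds at $\bar z$ if and only if, at every KKT point $z$ near $\bar z$, one has $\ip{\nabla^2_{xx}L(z)\xi}{\xi}>0$ for all $\xi\in\mathcal C(z)\setminus T_{S_p}(x)$. If $f$ and $g$ are real analytic, it holds if and only if
\begin{equation}\label{SOC}
\ip{\nabla^2_{xx}L(\bar z)\xi}{\xi}>0\qquad\mbox{for all }\xi\in\mathcal C(\bar z)\setminus V_p .
\end{equation}
\end{cor}
\begin{proof}
The set $S_d$ is the polyhedron of multipliers at any optimal solution. So (\ref{LNCP}) and (\ref{Hess}) give
\[
\Lin(z)=\big(\mathcal C(z)\cap\ker\nabla^2_{xx}L(z)\big)\times T_{S_d}(\lambda,\mu).
\]
Now apply Theorem \ref{thmNCP} and Corollary \ref{corNCP}(i).
\end{proof}

By the last formula, $(\bar\lambda,\bar\mu)$ is noncritical in the sense of \cite{IS} exactly when the cone $\mathcal C(\bar z)\cap\ker\nabla^2_{xx}L(\bar z)$ is $\{0\}$. For an analytic convex program, a critical multiplier therefore destroys the error bound precisely when this cone contains a direction that is not parallel to the optimal solution set. Our last example shows that the criterion detects error bounds which the conditions of \cite{BYZ} miss.

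\begin{example}[WSCMS fails but the KKT error bound holds]
Let $f=0$ and $g(x)=(x_2,\,x_1^2+x_2)$ on $\R^2$, and let $\bar z=(\bar x,\bar\mu)=0$. The multiplier is critical, as $\xi=(1,0)$ shows. Since $S_p$ has interior points, $V_p=\R^2$. So (\ref{SOC}) holds, and hence so does the error bound. Here
\[
P(z)=(2x_1\mu_2,\ \mu_1+\mu_2;\ \mu_1,\ \mu_2;\ -x_2,\ -x_1^2-x_2).
\]
For $t>0$ put
\[
z(t):=(t,-t^2/2,t^3,t^3),\qquad s(t):=(0,0;t^3,t^3;0,0)\in\Lambda,\qquad\zeta:=(0,0;0,0;1,-1)/\sqrt2 .
\]
Then $\nabla P(0)^*\zeta=0$, the vector $\zeta$ is a regular normal to $\Lambda$ at $s(t)$, and $P(z(t))\notin\Lambda$. Moreover $P(z(t))-s(t)=t^2\zeta/\sqrt2+O(t^3)$. Thus WSCMS \cite[Theorem 3.1]{BYZ} is violated in the direction $(1,0,0,0)\in\Lin(\bar z)$. The stronger conditions FOSCMS, SOSCMS and directional quasi-/pseudo-normality therefore fail as well.
\end{example}

\begin{thebibliography}{99}\small

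\bibitem{AG} F.~J. Arag\'on Artacho and M.~H. Geoffroy, Metric subregularity of the convex subdifferential in Banach spaces, \emph{J. Nonlinear Convex Anal.} 15 (2014), 35--47.

\bibitem{BYZ} K. Bai, J.~J. Ye and J. Zhang, Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity, \emph{SIAM J. Optim.} 29 (2019), 2625--2649; arXiv:1904.02772.

\bibitem{BI} R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, \emph{Math. Program.} 137 (2013), 155--165.

\bibitem{BCH} M. Benko, M. \v{C}ervinka and T. Hoheisel, Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs, \emph{Set-Valued Var. Anal.} 30 (2022), 143--177.

\bibitem{BoI} J.~F. Bonnans and A.~D. Ioffe, Quadratic growth and stability in convex programming problems with multiple solutions, \emph{J. Convex Anal.} 2 (1995), 41--57.

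\bibitem{Cio} K.~J. Ciosmak, Leaves decompositions in Euclidean spaces, \emph{J. Math. Pures Appl.} 154 (2021), 212--244.

\bibitem{CPS} R.~W. Cottle, J.-S. Pang and R.~E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

\bibitem{CST} Y. Cui, D. Sun and K.-C. Toh, On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions, arXiv:1610.00875, 2016.

\bibitem{DLY} L. Ding, H. Lu and J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054, 2026.

\bibitem{DR} A.~L. Dontchev and R.~T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, Springer, 2009.

\bibitem{FFH} F. Facchinei, A. Fischer and M. Herrich, An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions, \emph{Math. Program.} 146 (2014), 1--36.

\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

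\bibitem{FIJ} A. Fischer, A.~F. Izmailov and M. Jelitte, Constrained Lipschitzian error bounds and noncritical solutions of constrained equations, \emph{Set-Valued Var. Anal.} 29 (2021), 745--765.

\bibitem{Gf} H. Gfrerer, First order and second order characterizations of metric subregularity and calmness of constraint set mappings, \emph{SIAM J. Optim.} 21 (2011), 1439--1474.

\bibitem{GK} H. Gfrerer and D. Klatte, Lipschitz and H\"older stability of optimization problems and generalized equations, \emph{Math. Program.} 158 (2016), 35--75.

\bibitem{GY} O. G\"uler and Y. Ye, Convergence behavior of interior-point algorithms, \emph{Math. Program.} 60 (1993), 215--228.

\bibitem{IKS} A.~F. Izmailov, A.~S. Kurennoy and M.~V. Solodov, Critical solutions of nonlinear equations: stability issues, \emph{Math. Program.} 168 (2018), 475--507.

\bibitem{IS} A.~F. Izmailov and M.~V. Solodov, Stabilized SQP revisited, \emph{Math. Program.} 133 (2012), 93--120.

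\bibitem{KJY} S. Kang, X. Jiang and H. Yang, Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, \emph{Math. Program.} (2026); arXiv:2503.20142.

\bibitem{Kr} A.~Y. Kruger, Error bounds and metric subregularity, \emph{Optimization} 64 (2015), 49--79.

\bibitem{Lev} D. Leventhal, Metric subregularity and the proximal point method, \emph{J. Math. Anal. Appl.} 360 (2009), 681--688.

\bibitem{LL} J. Li and Q. Li, Primal-dual error bounds and KKT metric subregularity in convex composite optimization, arXiv:2610.08587, 2026.

\bibitem{Li} W. Li, Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities, \emph{SIAM J. Optim.} 7 (1997), 966--978.

\bibitem{LP} Y. Liu and S. Pan, Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions, arXiv:1802.01277, 2018.

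\bibitem{LT} Z.-Q. Luo and P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, \emph{SIAM J. Control Optim.} 30 (1992), 408--425.

\bibitem{MK} K.~G. Murty and S.~N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, \emph{Math. Program.} 39 (1987), 117--129.

\bibitem{Pang} J.-S. Pang, Error bounds in mathematical programming, \emph{Math. Program.} 79 (1997), 299--332.

\bibitem{Rob76} S.~M. Robinson, Stability theory for systems of inequalities, part II: differentiable nonlinear systems, \emph{SIAM J. Numer. Anal.} 13 (1976), 497--513.

\bibitem{Rob81} S.~M. Robinson, Some continuity properties of polyhedral multifunctions, \emph{Math. Program. Stud.} 14 (1981), 206--214.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{ZD} X. Zheng and C. Ding, Joint error bounds and quadratic growth in nonlinear semidefinite programming, arXiv:2612.26632, 2026.

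\bibitem{ZS} Z. Zhou and A.~M.-C. So, A unified approach to error bounds for structured convex optimization problems, \emph{Math. Program.} 165 (2017), 689--728.

\end{thebibliography}
\end{document}
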